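# When the $n^{-1/4}$ Rule Holds for Incremental Causal Effects of Time to Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mean outcome when the hazard of starting treatment is multiplied by a factor $\theta$. Zhao, Ying and Xu (2026) showed that this effect is estimable at the root-$n$ rate if the cumulative hazard and the outcome regression are estimated, uniformly in time, with errors $o(n^{-1/4})$. They assumed that $\theta$ and the outcome regression have bounded variation in time. We determine how far this assumption can be relaxed when the outcome and hazard are bounded and covariates may evolve over time. Our minimax results assume that only the sizes of the nuisance errors are known, that some baseline covariate is continuous, and that the fitted nuisances are interior to the model.

If $\theta$ is bounded and stays away from 0 and 1, the $n^{-1/4}$ rule holds if and only if $\theta$ and the fitted regression are each a difference of two bounded supermartingales. With baseline covariates this is bounded variation, so the original assumption is necessary. For constant $\theta\ne1$ we find the minimax risk, up to constants, however rough the regression is. If the regression is a smooth nonconstant function of an evolving fractional Brownian covariate with Hurst index $h$, the cumulative hazard must be estimated at rate $n^{-1/(2+2h)}$, except at $h=1/2$, where $n^{-1/4}$ suffices. For an intervention triggered by a threshold, the required rate can be $n^{-1/2}$. We also give a fixed model in which the hazard is learned from the data and the rule fails.

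## 1 Introduction

An incremental intervention makes treatment more or less likely without prescribing it for anyone (Kennedy, 2019). When treatment starts at a random time, a natural version multiplies its hazard by a factor $\theta$ (Ying, Zhao and Xu, 2025; Rytgaard and van der Laan, 2025).

Zhao, Ying and Xu (2026), henceforth ZYX, derived the efficient influence function of the resulting effect. Suppose the cumulative hazard is estimated with error $\epsilon$ and the outcome regression with error $\delta$, both uniformly in time. For bounded outcomes they bounded the bias of their estimator by a multiple of
$$\epsilon\delta+\epsilon^2 .\tag{1}$$
This gives the familiar $n^{-1/4}$ rule of debiased machine learning (Chernozhukov et al., 2018), with no need to estimate the hazard itself consistently. Their proof integrates by parts. For this they assume that $\theta$ and the outcome regression have uniformly bounded variation in time (their Assumption 3d).

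To see what this excludes, consider a screening program guided by a biomarker that moves like a diffusion. The benefit of screening at time $t$ may depend on the current value of the biomarker, and so may the policy. Both then typically have infinite variation. One would like to know whether (1) survives and, if it does not, whether a different estimator could restore it.

We answer both questions for bounded outcomes and hazards. We use the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023), in which the analyst knows only the fitted nuisances and bounds on their errors. The lower bounds need a continuous baseline covariate and fitted values away from the boundary of the model.

Our main result, for $\theta$ bounded and away from 0 and 1, is that the $n^{-1/4}$ rule holds exactly when $\theta$ and the fitted outcome regression are differences of bounded supermartingales. When this condition holds, the ZYX estimator attains (1). When it fails, no estimator does. With baseline covariates the condition is their Assumption 3d, up to null sets. With evolving covariates it is strictly weaker, and admits smooth functions of a Brownian motion.

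For constant $\theta\neq1$ we also find the term that replaces $\epsilon^2$ in general. If the regression is a smooth nonconstant function of an evolving fractional Brownian motion, this term is $\epsilon^{1+h}$ for $h\ne1/2$ and $\epsilon^2$ for $h=1/2$. A covariate with smoother paths than Brownian motion therefore makes the problem harder. Two further examples treat threshold policies and a fixed model with a learned hazard.

## 2 Incremental intervention and effect

Follow-up ends at time 1. We observe $n$ independent copies of $(L,U,Y)$, where $U=T\wedge1$, $T$ is the treatment time and $Y$ is the outcome. Put $\Delta=1(U<1)$.

The covariate $L$ has a fixed law $P_L$ and may be a whole path. Its sample space carries a complete, right-continuous filtration $(\mathcal F_t)_{0\le t\le1}$, with $\mathcal F_1$ the full $\sigma$-field. A *process* is a progressively measurable function $X_t=X(t,L)$. The setting of ZYX is the *baseline case*, in which $\mathcal F_t=\mathcal F_1$ for all $t$.

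Given $L$, the time $T$ has hazard $\lambda_t$ and cumulative hazard $\Lambda_t$. Let $\mu_t=E(Y\mid U=t,L)$, so that $\mu_1$ is the mean outcome of the untreated.

**Assumption 1 (Boundedness).** There are constants $\bar\lambda<\infty$ and $0<c_0\le1/2$ such that:

- a. $Y\in[0,1]$, and $\mu$ and $\lambda$ are processes with values in $[0,1]$ and $[0,\bar\lambda]$. The same holds for the fitted values $\hat\mu$ and $\hat\lambda$.
- b. The multiplier $\theta$ is a known process with $c_0\le\theta_t\le1/c_0$.

Step-function estimates of $\Lambda$ can be accommodated. Replacing $\hat\Lambda_t$ by $\inf_{s\le t}\{\hat\Lambda_s+\bar\lambda(t-s)\}$ gives a hazard in $[0,\bar\lambda]$ and does not increase the uniform error.

Define
$$Q_t=\exp\Big(-\int_0^t\theta\,d\Lambda\Big),\qquad Z_t=\int_t^1\mu\theta Q\,d\Lambda+\mu_1Q_1,\qquad \psi(P)=E(Z_0).$$
Under consistency and no unmeasured confounding, $\psi(P)$ is the mean outcome when the hazard is changed to $\theta\lambda$ (Ying, Zhao and Xu, 2025). Hats denote the same quantities computed from $(\hat\Lambda,\hat\mu)$. We measure errors in the norm used by ZYX,
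$$\|X\|=\Big\{E\sup_{0\le t\le1}X_t^2\Big\}^{1/2}.$$

This norm separates our problem from earlier lower bounds. Jin and Syrgkanis (2025) proved that $\epsilon\delta$ or $\epsilon\delta+\epsilon^2$ is the optimal bias for many linear functionals of generalized regressions, with mean-square errors. A uniform bound on a cumulative hazard, in contrast, allows errors of order one in the hazard. Ying (2023) pointed out that continuous-time remainders are Stieltjes integrals, whose usual bound involves a total variation norm, and imposed a rate on the integral itself. Schindl, Shen and Kennedy (2024) gave lower bounds for incremental effects of a continuous exposure, in terms of the size of the intervention. None of these works identifies the regularity in time under which (1) holds.

## 3 Influence function and remainder

By Fubini's theorem, the uncentered influence function of ZYX is
$$\phi(\Lambda,\mu)=Y\theta_U^{\Delta}e^{\Lambda_U}Q_U-\Delta(\theta_U-1)e^{\Lambda_U}Z_U+\int_0^U(\theta-1)e^{\Lambda}Z\,d\Lambda .\tag{2}$$
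Their estimator $\hat\psi$ is the sample mean of $\phi(\hat\Lambda,\hat\mu)$. We treat the fitted values as fixed, as if obtained from a separate sample. The bias is then $R(P)=E_P\phi(\hat\Lambda,\hat\mu)-\psi(P)$. Since $\phi$ is bounded,
$$E_P|\hat\psi-\psi(P)|\le Cn^{-1/2}+|R(P)|.\tag{3}$$

**Definition.** A bounded process $X$ belongs to $\mathcal V$ if it equals, $dt\times dP_L$-almost everywhere, the difference of two bounded càdlàg supermartingales. We write $\|X\|_{\mathcal V}$ for the infimum of the common bounds on their absolute values.

In the baseline case a supermartingale is just a nonincreasing function of time. By the Jordan decomposition, $\mathcal V$ is then the class in Assumption 3d of ZYX, up to null sets. If instead $W$ is a Brownian motion in the filtration, Itô's formula shows that $g(W)\in\mathcal V$ for every bounded $g$ with two bounded continuous derivatives.

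**Theorem 1 (Remainder Bound).** *Under Assumption 1, suppose that $\theta\in\mathcal V$ and that at least one of $\mu$ and $\hat\mu$ is in $\mathcal V$. Then*
$$|R(P)|\le C\big(\|\hat\Lambda-\Lambda\|\,\|\hat\mu-\mu\|+\|\hat\Lambda-\Lambda\|^2\big),$$
*where $C$ depends only on $c_0$, $\bar\lambda$ and the two $\mathcal V$-norms.*

**Corollary 1.** *Under Assumption 1, suppose that $\theta,\mu\in\mathcal V$. Let $\hat\psi_{\rm cf}$ be cross-fitted over a fixed number of equal folds. Suppose that in each fold $\|\hat\mu-\mu\|=o_p(1)$ and the bound in Theorem 1 is $o_p(n^{-1/2})$. Then $\sqrt n\{\hat\psi_{\rm cf}-\psi(P)\}$ converges in distribution to $N(0,\operatorname{var}\phi(\Lambda,\mu))$.*

Both results are proved in Section S1.2. They concern a single intervention, and we do not address bands over a class of interventions.

## 4 Estimation and lower bounds

Let $\mathcal P(\epsilon,\delta)$ consist of the laws satisfying Assumption 1 with $\|\Lambda-\hat\Lambda\|\le\epsilon$ and $\|\mu-\hat\mu\|\le\delta$. The minimax risk is
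$$\mathcal R_n(\epsilon,\delta)=\inf_{\tilde\psi}\sup_{P\in\mathcal P(\epsilon,\delta)}E_P|\tilde\psi-\psi(P)|.$$
The estimator $\tilde\psi$ may use the sample, the fitted values, $\epsilon$, $\delta$ and $P_L$. We say that *the $n^{-1/4}$ rule holds* if $\mathcal R_n(\epsilon_n,\epsilon_n)=O(n^{-1/2})$ whenever $\epsilon_n=o(n^{-1/4})$.

**Assumption 2 (Nondegeneracy).**

- a. There is an $\mathcal F_0$-measurable variable $L_0$ that is uniform on $[0,1]$.
- b. $c_0\le\hat\lambda_t\le\bar\lambda-c_0$ and $c_0\le\hat\mu_1\le1-c_0$.

Assumption 2a holds if any baseline covariate is continuous. Assumption 2b leaves room to perturb the fitted values in both directions.

**Theorem 2 (Necessary and Sufficient Condition).** *Under Assumptions 1 and 2, suppose that $|\theta_t-1|\ge c_0$.*

*(i) If $\theta\in\mathcal V$ and $\hat\mu\in\mathcal V$, the risk of $\hat\psi$ over $\mathcal P(\epsilon,\delta)$ is at most $C(n^{-1/2}+\epsilon\delta+\epsilon^2)$.*

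*(ii) Otherwise, $\epsilon^{-2}\inf_n\mathcal R_n(\epsilon,\epsilon)\to\infty$ as $\epsilon\to0$.*

*Consequently the $n^{-1/4}$ rule holds if and only if $\theta\in\mathcal V$ and $\hat\mu\in\mathcal V$.*

The proof is in Section S1.3. Part (ii) applies to each individual pair $(\theta,\hat\mu)$ that violates the condition. Every law used in our lower bounds has $\mu_t=\hat\mu_t$ for all $t<1$, so the obstruction lies in the true regression as well. Some separation of $\theta$ from 1 is needed, since $\theta\equiv1$ gives $\psi=E(Y)$.

For a proportional hazards intervention we can say more. Let $\mathcal H$ be the set of processes that start at 0 and have Lipschitz paths, with a nonrandom Lipschitz constant. Define
$$\Omega(\epsilon)=\sup\Big\{\Big|E\int_0^1(\hat\mu_t-\hat\mu_1)\,d(a_t^2)\Big|:\ a\in\mathcal H,\ |\dot a|\le1,\ \|a\|\le\epsilon\Big\}.$$

**Theorem 3 (Minimax Risk).** *Under Assumptions 1 and 2, let $\theta\ne1$ be constant. For $0<\epsilon\le1$ and $n^{-1/2}\le\delta\le1$,*
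$$\mathcal R_n(\epsilon,\delta)\asymp n^{-1/2}+\epsilon\delta+\Omega(\epsilon),$$
*and $\hat\psi$ attains this rate. The constants depend only on $\theta$, $c_0$ and $\bar\lambda$.*

*If $\hat\mu_t=E(\hat\mu_1\mid\mathcal F_t)$ almost everywhere, then $\Omega\equiv0$. For every other $\hat\mu\in\mathcal V$ we have $\Omega(\epsilon)\asymp\epsilon^2$, with constants depending on $\hat\mu$.*

The proof is in Section S1.4. In particular, for constant $\theta\ne1$ neither term of (1) can be improved under bounded variation, unless the fitted regression shows no effect of treatment.

**Remark 1.** Suppose the covariate path is recorded only until time $U$, and $P_L$ is the known law of the untreated path. The lower bounds remain valid because less is observed. So do the upper bounds on the risk, because replacing $\hat Z_t$ by $E(\hat Z_t\mid\mathcal F_t)$ in (2) does not change its mean.

## 5 Examples

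Let $L=(L_0,W)$, where $W$ is a standard fractional Brownian motion with Hurst index $h\in(0,1)$, independent of $L_0$. In the *evolving case*, $(\mathcal F_t)$ is the usual augmentation of the filtration generated by $L_0$ and $W$. In the baseline case the whole path is known at time 0.

**Theorem 4 (Fractional Brownian Covariate).** *In the setting of Theorem 3, let $\hat\mu_t=g(W_t)$ for $t<1$, where $g:\mathbb R\to[0,1]$ is nonconstant and has two bounded continuous derivatives. Then*
$$\Omega(\epsilon)\asymp\begin{cases}\epsilon^2&\text{in the evolving case with }h=1/2,\\ \epsilon^{1+h}&\text{in the evolving case with }h\ne1/2,\text{ and in the baseline case.}\end{cases}$$

Integration by parts suggests why the exponent jumps. The bias resembles the expected gain of a trader who holds $a_t^2$ units of an asset with price $\hat\mu_t$. Rapid trading gains nothing against a martingale. Fractional Brownian increments are partly predictable at every scale, which is also the source of the arbitrage found by Rogers (1997).

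Next we let the policy depend on the covariate, changing the hazard only while the covariate is above a threshold. The outcome model is as simple as possible.

**Theorem 5 (Threshold Intervention).** *Under Assumptions 1 and 2, take the evolving case with $h=1/2$. Let $\theta_t=1+\beta\,1(W_t>0)$, where $\beta>-1$ and $\beta\ne0$. Let $\hat\mu_t=m_0$ for $t<1$ and $\hat\mu_1=m_1$, for constants $m_0\ne m_1$. For $0<\epsilon\le1$ and $n^{-1/2}\le\delta\le1$,*
$$\mathcal R_n(\epsilon,\delta)\asymp n^{-1/2}+\epsilon^{1/2}\delta+\epsilon ,$$
*and $\hat\psi$ attains this rate.*

Here the error in the cumulative hazard enters at first order, whatever estimator is used. By Theorem 1, replacing the threshold with a fixed smooth ramp restores (1). Table 1 collects the examples.

*Table 1. Accuracy of the cumulative hazard that is necessary and sufficient for root-$n$ risk when $\delta=n^{-1/2}$.*

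| Covariate | Intervention | Required order of $\epsilon$ |
|---|---|---|
| Brownian, evolving | constant | $n^{-1/4}$ |
| Fractional Brownian, $h\ne1/2$ | constant | $n^{-1/(2+2h)}$ |
| Brownian, known at baseline | constant | $n^{-1/3}$ |
| Brownian, evolving | threshold | $n^{-1/2}$ |

Finally, the failure does not depend on handing the analyst a fitted hazard. It also occurs in a model that does not change with $n$. Gu (2026) likewise realized a structure-agnostic lower bound within a structured class, for a different problem and with sparse linear models.

**Theorem 6 (A Fixed Model).** *Fix $\rho>0$, a constant $\theta\ne1$, and a case of Theorem 4 with exponent $1+h$. There is a countable model $\mathcal M$ with binary outcome, hazards at most 2, and known regression $\mu_t=g(W_t)$ for $t<1$ and $\mu_1=1/2$, such that for all large $n$:*

*(i) Some estimator $\tilde\Lambda$ satisfies $\sup_{t,l}|\tilde\Lambda-\Lambda|\le Cn^{-\rho}$ with probability at least $1-e^{-cn}$, under every $P\in\mathcal M$.*

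*(ii) Every estimator $\tilde\psi$ satisfies $\sup_{P\in\mathcal M}P\{|\tilde\psi-\psi(P)|\ge cn^{-\rho(1+h)}\}\ge1/3$.*

For instance, take the baseline case with $h=1/2$ and $\rho=0.3$. The nuisance estimators meet the rate conditions of ZYX, yet no estimator of $\psi$ converges uniformly faster than $n^{-0.45}$. Theorems 4–6 are proved in Sections S1.5–S1.7.

# Supplementary Material

## S1 Proofs of Theorems

### S1.1 Notation

Integrals without limits are over $[0,1]$, and $\int_0^\cdot$ denotes the integral as a process. We write $\|\cdot\|_2$ for the $L_2$ norm and $H_t^*=\sup_{s\le t}|H_s|$. Constants hidden by $\lesssim$ never depend on $n$, $\epsilon$ or $\delta$.

Every $H\in\mathcal H$ has a bounded, progressively measurable derivative $\dot H$. Inside $E\int\cdot\,dH$, the integrand at time $t$ may therefore be replaced by its conditional expectation given $\mathcal F_t$.

For a law $P$, put
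$$D=\Lambda-\hat\Lambda,\qquad A=\int_0^\cdot(\theta-1)\,dD,\qquad V_t=E(\hat Z_t\mid\mathcal F_t),\qquad X=\theta(\hat Q\hat\mu-V).$$
Then $Q=\hat Qe^{-D-A}$, and $|\dot D|$ and $|\dot A|$ are bounded by constants. The paths of $\hat Q$ and $\hat Z$ are continuous and nonincreasing, with values in $[0,1]$. So $\hat Q$ and $V$ are supermartingales with values in $[0,1]$, and we take $V$ càdlàg.

### S1.2 Proofs of Theorem 1 and Corollary 1

We use three lemmas, proved in Section S2. The first two are classical in substance. Lemma 2 is a bounded form of the Bichteler–Dellacherie characterization of semimartingales, combined with an inequality of Émery–Meyer type (see Protter, 2005, Chapters III and V).

**Lemma 1.** *If $S,S'\in\mathcal V$, then $SS'\in\mathcal V$ and $\|SS'\|_{\mathcal V}\lesssim\|S\|_{\mathcal V}\|S'\|_{\mathcal V}$. If also $|S|$ is bounded away from zero, then $1/S\in\mathcal V$.*

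**Lemma 2.** *For a bounded process $S$ the following are equivalent. In (b)–(e), the inequality is to hold for some $K<\infty$ and all $H\in\mathcal H$.*

- *(a) $S\in\mathcal V$.*
- *(b) $|E\int S\,dH|\le K\,E H_1^*$.*
- *(c) $\|\int_0^\cdot S\,dH\|\le K\|H\|$.*
- *(d) $\|\int S\,dH\|_2\le K\|H\|$.*
- *(e) $|E\int S\,d(H^2)|\le K\|H\|^2$.*

*Under (a) one can take $K\lesssim\|S\|_{\mathcal V}$. If (e) holds with constant $K$, then (b) holds with constant $2K$.*

**Lemma 3.** *Under Assumption 1,*
$$R(P)=\Pi+E\int(1-e^{-A})e^{-D}\theta(\hat Q\hat\mu-\hat Z)\,dD,\qquad|\Pi|\lesssim\|A\|\,\|\mu-\hat\mu\|.\tag{S1}$$
*Consequently,*
$$\Big|R(P)-E\int AX\,dD\Big|\lesssim\|A\|\,\|\mu-\hat\mu\|+\|A\|^2+\|D\|^2.\tag{S2}$$
*The constants depend only on $c_0$ and $\bar\lambda$.*

*Proof of Theorem 1.* Lemma 2(c) gives $\|A\|\lesssim\|D\|$. Suppose first that $\hat\mu\in\mathcal V$. Then $X\in\mathcal V$ by Lemma 1, so $N=\int_0^\cdot X\,dD$ satisfies $\|N\|\lesssim\|D\|$. Integration by parts and the identity $N\,dD=d(ND)-XD\,dD$ give
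$$\int AX\,dD=A_1N_1-\int(\theta-1)\,d(ND)+\frac12\int(\theta-1)X\,d(D^2).$$
By Lemma 2(b) and the Cauchy–Schwarz inequality, each term has expectation $O(\|D\|^2)$. The theorem follows from (S2).

If instead $\mu\in\mathcal V$, replace $\hat\mu$ by $\mu$ in the product $\hat Q\hat\mu$ that appears in $X$. This changes $E\int AX\,dD$ by $O(\|A\|\,\|\mu-\hat\mu\|)$, and the same argument applies. ∎

*Proof of Corollary 1.* Condition on a training sample, and put $\eta=\|D\|+\|\hat\mu-\mu\|$. We have $\|\hat Q-Q\|\lesssim\|D\|+\|A\|\lesssim\eta$. Also
$$\hat Z_t-Z_t=-\int_t^1\mu\,d(\hat Q-Q)-\int_t^1(\hat\mu-\mu)\,d\hat Q+\hat\mu_1\hat Q_1-\mu_1Q_1,$$
so Lemma 2(c) gives $\|\hat Z-Z\|\lesssim\eta$.

The last term of (2) is $\int_0^UZ\,dF$, where $F=\int_0^\cdot(\theta-1)\,de^{\Lambda}$. Lemma 2(c) gives $\|\hat F-F\|\lesssim\eta$. Since $Z$ and $\hat F$ have uniformly bounded variation, integration by parts bounds the error in this term by a multiple of $(\hat Z-Z)_1^*+(\hat F-F)_1^*$. Hence
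$$\|\phi(\hat\Lambda,\hat\mu)-\phi(\Lambda,\mu)\|_2\lesssim\eta=o_p(1).$$
By Chebyshev's inequality and Theorem 1, the average of this difference over each fold is $o_p(n^{-1/2})$. The central limit theorem completes the proof. ∎

### S1.3 Proof of Theorem 2

All our lower bounds use one family of perturbations. Let $\hat P$ be the law with nuisances $(\hat\Lambda,\hat\mu)$ and binary $Y$, and put $s_0=c_0/2$. Take $G\in\mathcal H$ and a function $\xi$ of $L$ with $|\dot G|\le s_0$ and $|\xi|\le s_0$. Define laws $P^\pm$ with binary $Y$ by
$$\Lambda^\pm=\hat\Lambda-\log(1\pm G),\qquad\mu_t^\pm=\hat\mu_t\ \ (t<1),\qquad\mu_1^\pm=\hat\mu_1\pm\frac{\xi}{1\pm G_1}.$$
By Assumption 2b, these laws satisfy Assumption 1.

Given $L$, the survival function of $T$ is $e^{-\hat\Lambda}(1\pm G)$, and the probability of $\{U=1,Y=1\}$ is $e^{-\hat\Lambda_1}\{(1\pm G_1)\hat\mu_1\pm\xi\}$. Thus $(P^++P^-)/2=\hat P$, also conditionally on $L$. Since $R(\hat P)=0$,
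$$\gamma(G,\xi):=\psi(P^+)+\psi(P^-)-2\psi(\hat P)=-R(P^+)-R(P^-).\tag{S3}$$
Let $D^\pm$ and $A^\pm$ be the processes $D$ and $A$ for $P^\pm$. The definition of $\psi$ gives
$$\gamma(G,\xi)-\gamma(G,0)=E\big\{\xi\hat Q_1\big(e^{-A_1^+}-e^{-A_1^-}\big)\big\}.\tag{S4}$$

The next lemma uses the random-sign mixtures familiar from Robins and Ritov (1997), Balakrishnan et al. (2023) and Jin and Syrgkanis (2025). It is proved in Section S2.4.

**Lemma 4.** *Under Assumptions 1 and 2, if $\|G\|\le\epsilon/2$ and $\|\xi\|_2\le\delta/2$, then $\mathcal R_n(\epsilon,\delta)\ge|\gamma(G,\xi)|/4$ for every $n$. If $\delta\ge n^{-1/2}$, then $\mathcal R_n(\epsilon,\delta)\gtrsim n^{-1/2}$.*

*Proof of Theorem 2.* Part (i) follows from (3) and Theorem 1. For (ii), suppose that $r(\epsilon)=\inf_n\mathcal R_n(\epsilon,\epsilon)$ is at most $K\epsilon^2$ along a sequence $\epsilon\to0$. We show that $\theta,\hat\mu\in\mathcal V$.

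Fix $H\in\mathcal H$ with $\|H\|\le1$, and a bounded function $\zeta$ of $L$ with $\|\zeta\|_2\le1$. Put $s=\epsilon/2$ and $a=\int_0^\cdot(\theta-1)\,dH$. For small $s$ in the sequence, Lemma 4 bounds both $|\gamma(sH,s\zeta)|$ and $|\gamma(sH,0)|$ by $16Ks^2$. For this fixed $H$, uniformly in $t$ and $L$,
$$\dot D^\pm=\mp s\dot H+O(s^2),\qquad A^\pm=\mp sa+O(s^2).$$

Divide (S4) by $s^2$ and let $s\to0$. This gives $|E(\zeta\hat Q_1a_1)|\le16K$. If $\|a_1\|_2>0$, take $\zeta=a_1/\|a_1\|_2$. As $\hat Q_1$ is bounded below, we get $\|a_1\|_2\lesssim K$, uniformly in $H$. By Lemma 2(d), $\theta-1\in\mathcal V$, and so $\theta\in\mathcal V$.

Lemma 2(c) now gives $\|a\|\lesssim\|H\|$. By (S2) and (S3),
$$\limsup_{s\to0}\Big|s^{-2}\gamma(sH,0)+2E\int aX\,dH\Big|\lesssim\|a\|^2+\|H\|^2 .$$
By homogeneity, $|E\int aX\,dH|\le C\|H\|^2$ for all $H\in\mathcal H$, with $C$ independent of $H$.

By Lemma 1, $1/(\theta-1)\in\mathcal V$. So every $a\in\mathcal H$ arises from $H=\int_0^\cdot(\theta-1)^{-1}da$, and $\|H\|\lesssim\|a\|$. Therefore
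$$\Big|E\int\frac{X}{\theta-1}\,d(a^2)\Big|\lesssim\|a\|^2\qquad\text{for all }a\in\mathcal H.$$
Lemma 2(e) gives $X/(\theta-1)\in\mathcal V$. Lemma 1 then gives $X\in\mathcal V$ and $\hat\mu=(X/\theta+V)/\hat Q\in\mathcal V$. This proves (ii).

The rule clearly holds in case (i). In case (ii), $K_n=\inf_{0<\epsilon\le n^{-1/4}}r(\epsilon)/\epsilon^2$ tends to infinity. Then $\epsilon_n=(nK_n)^{-1/4}$ is $o(n^{-1/4})$, while $\sqrt n\,\mathcal R_n(\epsilon_n,\epsilon_n)\ge K_n^{1/2}$ for large $n$. ∎

### S1.4 Proof of Theorem 3

Here $A=(\theta-1)D$. Let $q(x)=e^{-\theta x}-1-\theta(e^{-x}-1)$. The integral in (S1) equals $\int(\hat Q\hat\mu-\hat Z)\,dq(D)$. Since $d\hat Z=\hat\mu\,d\hat Q$ and $\hat Z_1=\hat\mu_1\hat Q_1$, integration by parts gives
$$R(P)=\Pi+E\int(\hat\mu_t-\hat\mu_1)\,d\{\hat Q_t\,q(D_t)\}.\tag{S5}$$

*Upper bound.* The function $q(x)/x^2$ is smooth and has the strict sign of $\theta-1$, including at 0. So $q=\operatorname{sgn}(\theta-1)\kappa^2$ for a smooth $\kappa$ with $\kappa(0)=0$. The process $a=\hat Q^{1/2}\kappa(D)$ lies in $\mathcal H$, with $|\dot a|\le C$ and $\|a\|\le C\epsilon$. Thus $a/C$ is admissible in $\Omega(\epsilon)$, and $|R(P)|\lesssim\epsilon\delta+\Omega(\epsilon)$. Now apply (3).

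*Lower bound.* In the same way,
$$(1+x)^\theta+(1-x)^\theta-2=\operatorname{sgn}(\theta-1)\chi(x)^2,$$
where $\chi$ is smooth near 0, $\chi(0)=0$ and $\chi'(0)>0$. Given $a$ admissible in $\Omega(\epsilon)$, put
$$G=\chi^{-1}(sa\hat Q^{-1/2}).\tag{S6}$$
For a small constant $s$, we have $|\dot G|\le s_0$ and $|a|\lesssim|G|\le|a|/2$. Moreover $\hat Q\{q(D^+)+q(D^-)\}=\operatorname{sgn}(\theta-1)s^2a^2$. By (S3) and (S5),
$$|\gamma(G,0)|=s^2\Big|E\int(\hat\mu_t-\hat\mu_1)\,d(a_t^2)\Big|.\tag{S7}$$
Lemma 4 gives $\mathcal R_n(\epsilon,\delta)\gtrsim\Omega(\epsilon)$.

Next take $G_t=s_0\epsilon t$ and $\xi=s_0\delta$. The right side of (S4) is
$$s_0\delta\{(1+s_0\epsilon)^{\theta-1}-(1-s_0\epsilon)^{\theta-1}\}E\hat Q_1,$$
which has absolute value of order $\epsilon\delta$. So one of $|\gamma(G,\xi)|$ and $|\gamma(G,0)|$ is at least of this order. Lemma 4 supplies both remaining terms of the lower bound.

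*The last claims.* Put $S_t=\hat\mu_t-E(\hat\mu_1\mid\mathcal F_t)$. The expectation in $\Omega$ equals $E\int S\,d(a^2)$, so it vanishes if $S=0$. If $\hat\mu\in\mathcal V$, Lemma 2(e) gives $\Omega(\epsilon)\lesssim\epsilon^2$. Scaling $a$ gives $\Omega(\epsilon)\ge\epsilon^2\Omega(1)$. If $\Omega(1)=0$, then Lemma 2(e), and hence (b), holds for $S$ with $K=0$. Taking $\dot H=\operatorname{sgn}S$ shows that $S=0$ almost everywhere. ∎

### S1.5 Proof of Theorem 4

*The evolving case with $h=1/2$.* Here $g(W)\in\mathcal V$. If $g(W_t)=E(\hat\mu_1\mid\mathcal F_t)$ almost everywhere, then $g(W)$ is a martingale on $[0,1)$, and Itô's formula gives $g''\equiv0$. This is impossible for a bounded nonconstant $g$. Theorem 3 gives $\Omega(\epsilon)\asymp\epsilon^2$.

*Upper bound in the other cases.* Let
$$N=\sup_{0<u<1}u^{-h}\int_u^1|W_t-W_{t-u}|\,dt.$$
Almost every path of $W$ lies in the Besov space $B^h_{p,\infty}[0,1]$ for $1/h<p<\infty$ (Ciesielski, Kerkyacharian and Roynette, 1993). Hence the seminorm $N$ is almost surely finite. By Fernique's theorem it has moments of every order.

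Fix an admissible $a$ and a path with $r=a_1^*>0$. Note that $r\le1$. Put $\bar g_t=r^{-1}\int_{t-r}^tg(W_{u\vee0})\,du$. Then $\int|g(W_t)-\bar g_t|\,dt\lesssim(N+1)r^h$, and the total variation of $\bar g$ is $\lesssim(N+1)r^{h-1}$. Use $|d(a^2)|\le2r\,dt$ for the part $g(W)-\bar g$, and integration by parts for $\bar g-\hat\mu_1$. This gives, path by path,
$$\Big|\int\{g(W_t)-\hat\mu_1\}\,d(a_t^2)\Big|\lesssim(N+1)(a_1^*)^{1+h}.$$
Hölder's inequality, with exponents $2/(1-h)$ and $2/(1+h)$, gives $\Omega(\epsilon)\lesssim\epsilon^{1+h}$.

*Lower bound in the other cases.* By monotonicity it suffices to treat small $\epsilon$. For $0\le k<\lfloor1/(4\epsilon)\rfloor$, put
$$t_k=\tfrac12+2k\epsilon,\qquad b_k(t)=(\epsilon-|t-t_k-\epsilon|)_+ .\tag{S8}$$
These tents are supported on the nonoverlapping intervals $[t_k,t_k+2\epsilon]$. By Taylor's theorem,
$$I_k:=\int g(W)\,d(b_k^2)=\epsilon^{2+h}g'(W_{t_k})F_k+O_{L_1}(\epsilon^{2+2h}),$$
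where
$$F_k=\epsilon^{-h}\int_0^12u\,\big(W_{t_k+\epsilon u}-W_{t_k+\epsilon(2-u)}\big)\,du .$$

Let $F_k'=F_k$ in the baseline case, and $F_k'=\epsilon^{-h}(W_{t_k}-W_{t_k-\epsilon})$ in the evolving case. In both cases $F_k'$ is $\mathcal F_{t_k}$-measurable. The pair $(F_k,F_k')$ is centered Gaussian, with a law that does not depend on $k$ or $\epsilon$.

Its covariance is nonzero. In the baseline case it is a variance, which is positive because the increments of $W$ have an almost everywhere positive spectral density. In the evolving case, increments over disjoint intervals have covariance with the strict sign of $2h-1$. Hence $c_h=E(F_k\operatorname{sgn}F_k')\ne0$.

The covariances of $W_{t_k}$ with $F_k$ and $F_k'$ are $O(\epsilon^{h}+\epsilon^{1-h})$, uniformly in $k$. So $W_{t_k}$ differs by $o(1)$ in $L_2$ from a variable independent of $(F_k,F_k')$. Put $\zeta_k=g'(W_{t_k})\operatorname{sgn}(F_k')/\|g'\|_\infty$. As $(g')^2$ is Lipschitz,
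$$\epsilon^{-2-h}E(\zeta_kI_k)=c_h\,E\{g'(W_{t_k})^2\}/\|g'\|_\infty+o(1),$$
uniformly in $k$. The expectation on the right is bounded below for $t_k\in[1/2,1]$. Therefore $|\sum_kE(\zeta_kI_k)|\gtrsim\epsilon^{1+h}$.

The two processes
$$a^\pm=\sum_k\{(2\pm\zeta_k)/3\}^{1/2}\,b_k\tag{S9}$$
are admissible in $\Omega(\epsilon)$ and vanish at time 1. They satisfy $(a^+)^2-(a^-)^2=\frac23\sum_k\zeta_kb_k^2$. So at least one of them has $|E\int(\hat\mu_t-\hat\mu_1)\,d(a_t^2)|\gtrsim\epsilon^{1+h}$. ∎

### S1.6 Proof of Theorem 5

We first show that, for $H\in\mathcal H$,
$$|\dot H|\lesssim1\ \text{ and }\ \|H\|\lesssim\epsilon\quad\Longrightarrow\quad\Big\|\int_0^\cdot1(W>0)\,dH\Big\|\lesssim\epsilon^{1/2}.\tag{S10}$$
For $0<r\le1$, take a smooth $f:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[r,\infty)$, with $|f''|\lesssim r^{-2}$. The bound on the Gaussian density gives
$$E\Big\{\int_t^11(0\le W_u\le r)\,du\ \Big|\ \mathcal F_t\Big\}\le r.$$
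It follows that the total time spent in $[0,r]$ has second moment at most $2r^2$. It also follows that $\pi_t=\frac12E\{\int_t^1|f''(W_u)|\,du\mid\mathcal F_t\}\lesssim1/r$.

By Itô's formula, $\pi$ and $f(W)+\pi$ are supermartingales, so $\|f(W)\|_{\mathcal V}\lesssim1/r$. Lemma 2(c) now bounds the norm in (S10) by a multiple of $r+\epsilon/r$. Take $r=\epsilon^{1/2}$.

*Upper bound.* By (S10), $\|A\|\lesssim\epsilon^{1/2}$. Write $X=\theta S$, where $S=\hat Q\hat\mu-V\in\mathcal V$. Since $\theta\,dD=dA+dD$,
$$\int AX\,dD=\int S\,d(A^2/2+AD)-\int SD\,dA.$$
The first term has expectation $O(\epsilon)$ by Lemma 2(b). So does the second, because $\dot A$ is bounded. Now apply (S2) and (3).

*Lower bound.* By monotonicity we may take $\epsilon$ small. With the tents (S8), put
$$a=\sum_k1(\epsilon^{1/2}\le W_{t_k}\le2\epsilon^{1/2})\,b_k,\qquad I=\int\theta\,da=\beta\int1(W>0)\,da.$$
Let $\Phi$ be the standard normal distribution function. Given $W_{t_k}=x\epsilon^{1/2}$ with $1\le x\le2$, the mean of $\int1(W>0)\,db_k$ is
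$$\epsilon\int_0^1\{\Phi(x/\sqrt u)-\Phi(x/\sqrt{1+u})\}\,du\gtrsim\epsilon .$$
There are of order $1/\epsilon$ tents, each used with probability of order $\epsilon^{1/2}$. Hence $E|I|\ge|EI|\gtrsim\epsilon^{1/2}$.

Take $G=s_0a$ and $\xi=s_0\delta\operatorname{sgn}\{(m_1-m_0)I\}$. Since $G_1=0$,
$$\psi(P^\pm)=m_0+E\big\{(m_1-m_0\pm\xi)\hat Q_1\exp(\pm s_0I+\eta^\pm)\big\},$$
where $\eta^\pm=\int\theta\,d\{\log(1\pm G)\mp G\}$. Applying (S10) to $H=\epsilon^{-1}\{\log(1\pm G)\mp G\}$ gives $E|\eta^\pm|\lesssim\epsilon^{3/2}$. Therefore
$$\gamma(G,\xi)=2E\big[\hat Q_1\{(m_1-m_0)(\cosh s_0I-1)+\xi\sinh s_0I\}\big]+O(\epsilon^{3/2}).$$
The two terms in braces have the same sign. So for small $\epsilon$,
$$|\gamma(G,\xi)|\ge c\{E(I^2)+\delta E|I|\}-C\epsilon^{3/2}\gtrsim\epsilon+\epsilon^{1/2}\delta.$$
Lemma 4 completes the proof. ∎

### S1.7 Proof of Theorem 6

*The model.* Use the reference law $\hat P$ with $\hat\Lambda_t=t$ and $\hat\mu=\mu$, and take $\bar\lambda=2$. For each sufficiently large integer $j$, put $\epsilon_j=2^{-\rho j}$. Choose the process in (S9) that attains the lower bound at $\epsilon_j$, and define $G^j$ from it by (S6). This is a function of $W$ alone. Let $P_j^\pm$ be the corresponding laws with $\xi=0$. By (S7), $\gamma_j=\gamma(G^j,0)$ satisfies $|\gamma_j|\gtrsim\epsilon_j^{1+h}$.

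Split the binary digits of $L_0$ into disjoint blocks $x^j\in\{0,1\}^{2^j}$. For nonzero $v\in\{0,1\}^{2^j}$, define the parity $\sigma_{j,v}=(-1)^{\langle v,x^j\rangle}$. These variables have mean zero and are orthonormal. Let $P_{j,v}$ follow $P_j^+$ when $\sigma_{j,v}=1$ and $P_j^-$ otherwise. Let $\mathcal M$ consist of $\hat P$ and all the $P_{j,v}$. Since $L_0$ is independent of $W$,
$$\psi(P_{j,v})=\psi(\hat P)+\gamma_j/2.$$

*Part (i).* The conditional survival functions under $P_j^\pm$ differ by $2e^{-t}G_t^j$. On each of order $1/\epsilon_j$ tents, this difference moves from 0 to order $\epsilon_j$ and back. So the two laws of $(W,U)$ are at total variation distance at least some $c_1>0$ that does not depend on $j$. Choose $u_j(W,U)\in[-1,1]$ whose mean under $P_j^+$ exceeds its mean under $P_j^-$ by at least $2c_1$.

By orthonormality, $\sigma_{j,v}u_j$ has mean at least $c_1$ under $P_{j,v}$, and mean zero under every other member of $\mathcal M$. Compute its sample mean for all pairs $(j,v)$ with $2^j\le c_2n$. There are at most $2^{c_2n+1}$ such pairs. For small $c_2$, Hoeffding's inequality and a union bound show that all these sample means have error less than $c_1/2$, with probability at least $1-e^{-cn}$.

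If exactly one sample mean exceeds $c_1/2$, report the cumulative hazard of that law. Otherwise report $\tilde\Lambda_t=t$. On the event above, the report is exact unless the truth has $2^j>c_2n$. In that case the error is at most $2\sup|G^j|\lesssim n^{-\rho}$.

*Part (ii).* Choose $j$ with $2n\le2^j<4n$. The $n$ observed blocks $x^j$ are linearly independent modulo 2 with probability at least $1-2^{-n}$. When they are, and $v$ is uniform on $\{0,1\}^{2^j}$, the $n$ parities are independent fair signs. The conditional law of the sample given the covariates is then the same as under $\hat P$.

Removing $v=0$ changes the mixture by at most $2^{-2n}$ in total variation. So the uniform mixture of the $P_{j,v}^n$ is within $2^{1-n}$ of $\hat P^n$. By Le Cam's two-point argument, every estimator errs by at least $|\gamma_j|/4$ with probability at least $1/2-2^{-n}$ under some member of $\mathcal M$. ∎

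## S2 Proofs of Lemmas

### S2.1 Proof of Lemma 1

After changing signs and adding a constant, each member of $\mathcal V$ is a difference of two bounded nonnegative submartingales, with bounds comparable to its norm. For two such submartingales $J$ and $J'$,
$$2JJ'=(J+J')^2-(J^2+J'^2).$$
Both terms are bounded submartingales, by Jensen's inequality. Rescaling $S$ and $S'$ to have norm one gives the product bound.

For the reciprocal, write $S=J-J'$. Take $f\in C^2(\mathbb R)$ equal to $1/x$ on the range of $S$, and put $p(x,y)=K(x+y+x^2+y^2)$. For large $K$, both $p$ and $p(x,y)+f(x-y)$ are convex and nondecreasing in each argument, on a square $[0,C]^2$ containing the range of $(J,J')$. Each therefore maps $(J,J')$ to a bounded submartingale. Their difference is $1/S$. ∎

### S2.2 Proof of Lemma 2

*(a) implies (c).* It suffices to treat a supermartingale $S$ with values in $[0,1]$. Let $S=M-B$ be its Doob–Meyer decomposition, with $B$ predictable, increasing and $B_0=0$. Then $E(B_1-B_t\mid\mathcal F_t)\le1$. For such a process, the energy inequality gives $E\{(B_1-B_t)^2\mid\mathcal F_t\}\le2$ (Dellacherie and Meyer, 1982, Chapter VI). Hence
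$$E([M]_1-[M]_t\mid\mathcal F_t)=E\{(M_1-M_t)^2\mid\mathcal F_t\}\le6.$$

Integration by parts gives
$$\int_0^tS\,dH=S_tH_t-\int_0^tH\,dM+\int_0^tH\,dB.$$
The first term has norm at most $\|H\|$. By Doob's inequality, the squared norm of the second is at most
$$4E\int(H^*)^2\,d[M]=4E\int([M]_1-[M]_t)\,d(H_t^*)^2\le24\|H\|^2.$$

The third term is bounded by $I_1$, where $I_t=\int_0^tH^*dB=\int_0^t(B_t-B_s)\,dH_s^*$. We have $I_1\in L_2$ and
$$I_1^2=2\int(B_1-B_t)\{(B_1-B_t)H_t^*+I_t\}\,dH_t^*.$$
Conditioning on $\mathcal F_t$ gives $\|I_1\|_2^2\le2\|H\|^2+2\|I_1\|_2\|H\|$. So $\|I_1\|_2\le3\|H\|$.

*(c) implies (d), and (b) implies (e).* These are immediate.

*(d) implies (b).* For $k\in\mathbb Z$, let $\tau_k=\inf\{t:|H_t|>2^k\}\wedge1$ and $H_t^k=H_{t\wedge\tau_{k+1}}-H_{t\wedge\tau_k}$. Then $H^k\in\mathcal H$ is bounded by $3\cdot2^k$ and vanishes outside $\{H_1^*>2^k\}$. By (d) and the Cauchy–Schwarz inequality,
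$$E\Big|\int S\,dH^k\Big|\le3K\,2^kP_L(H_1^*>2^k).$$
Since $\int S\,dH=\sum_k\int S\,dH^k$, summation gives (b) with constant $6K$.

*(e) implies (b).* Suppose first that $H$ vanishes on $[0,t_0]$ for some $t_0>0$. For $\eta>0$, put $w_t=(H_t^*+\eta)^{1/2}$ and
$$a_t^\pm=\tfrac12\{(t/t_0\wedge1)w_t\pm H_t/w_t\}.$$
Then $a^\pm\in\mathcal H$, $|a^\pm|\le w_1$ and $(a^+)^2-(a^-)^2=H$. So $|E\int S\,dH|\le2K(EH_1^*+\eta)$, and we let $\eta\to0$. For general $H$, apply this to $H_t-H_{t\wedge t_0}$ and let $t_0\to0$.

*(b) implies (a).* By the Hahn–Banach theorem, $H\mapsto E\int S\,dH$ extends to a functional of norm at most $K$ on $L_1(P_L;C[0,1])$. Every such functional has the form $H\mapsto E\int H\,dm$, where $m$ is a weak-$*$ measurable random signed measure with total variation at most $K$ almost surely (Ionescu Tulcea and Ionescu Tulcea, 1969, Chapter VII). Its Jordan parts $m^\pm$ are measurable, since $C[0,1]$ is separable.

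The processes $S_t^\pm=E\{m^\pm((t,1])\mid\mathcal F_t\}$ are supermartingales bounded by $K$. Their means are right-continuous, so they have càdlàg versions. Since $\int H\,dm=\int\dot H_t\,m((t,1])\,dt$,
$$E\int(S_t-S_t^++S_t^-)\dot H_t\,dt=0\qquad\text{for all }H\in\mathcal H.$$
Taking $\dot H=\operatorname{sgn}(S-S^++S^-)$ proves (a). ∎

### S2.3 Proof of Lemma 3

Given $L$, the time $U$ has density $\lambda e^{-\Lambda}$ on $[0,1)$ and mass $e^{-\Lambda_1}$ at 1. Put $\Gamma=\hat Ze^{-D-A}$. Using $\hat Qe^{-D}=Qe^A$ in (2) gives
$$E_P\{\phi(\hat\Lambda,\hat\mu)\mid L\}-Z_0=\int(e^A-1)\theta Q\mu\,d\Lambda+(e^{A_1}-1)Q_1\mu_1-\int\Gamma\,d(e^A-1).$$
We have $\Gamma_1=Q_1\hat\mu_1$ and $d\Gamma=-\theta(Q\hat\mu\,d\hat\Lambda+\Gamma\,dD)$. After integrating the last term by parts, the right side becomes
$$(e^{A_1}-1)Q_1(\mu_1-\hat\mu_1)+\int(e^A-1)\theta Q(\mu-\hat\mu)\,d\Lambda+\int(e^A-1)\theta(Q\hat\mu-\Gamma)\,dD.$$
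Let $\Pi$ be the expectation of the first two terms. The Cauchy–Schwarz inequality bounds it as claimed. Since $Q\hat\mu-\Gamma=e^{-D-A}(\hat Q\hat\mu-\hat Z)$, this proves (S1).

For (S2), replace $\hat Z$ by $V$ inside the expectation. Then use $|(1-e^{-A})e^{-D}-A|\lesssim A^2+D^2$ and $|\dot D|\le\bar\lambda$. ∎

### S2.4 Proof of Lemma 4

Divide the range of $L_0$ into $m$ equal cells. For $\sigma\in\{+,-\}^m$, let $P_\sigma$ follow $P^{\sigma_j}$ on cell $j$. The cells are $\mathcal F_0$-measurable, so the nuisances of $P_\sigma$ are processes. They differ from the fitted values by at most $2|G|$ and $2|\xi|$. Hence $P_\sigma\in\mathcal P(\epsilon,\delta)$.

Draw $\sigma$ uniformly. Then $\psi(P_\sigma)$ has mean $\psi(\hat P)+\gamma/2$ and variance at most $1/m$. When the $n$ observations fall in distinct cells, their conditional law under the mixture is the same as under $\hat P$. So the mixture is within $n^2/m$ of $\hat P^n$ in total variation.

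We may assume that the estimator takes values in $[0,1]$. By the triangle inequality, its risk at $\hat P$ plus its average risk at $P_\sigma$ is at least
$$|\gamma|/2-n^2/m-m^{-1/2}.$$
Letting $m\to\infty$ proves the first claim.

For the second, compare $\hat P$ with the law in which $\hat\mu_1$ is increased by $s_0n^{-1/2}$. This law lies in $\mathcal P(\epsilon,\delta)$, and its chi-squared divergence from $\hat P$ is at most $1/(4n)$. The two values of $\psi$ differ by $s_0n^{-1/2}E\hat Q_1\gtrsim n^{-1/2}$. Le Cam's two-point bound gives the claim. ∎
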